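\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short convergence proof for the primal-dual path-following method
with the trust-region updating strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short proof of the global convergence theorem of
Luo and Yao for their path-following method for linear programming. One
classical identity shows that the time step never falls below an explicit
constant. Then, we observe that the duality measure, multiplied by the time
step plus two, contracts at every iteration, whether the trial point is
accepted or rejected. The proof needs no bounds on the iterates, no singular
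values and no argument by contradiction. Under the original hypotheses, it
also gives a linear rate that does not depend on the problem data.
\end{abstract}

\section{Introduction}

The subject of this article is a method for the linear program
\begin{align}
  \min_{x \in \mathbb{R}^{n}} c^{T}x \quad \text{subject to} \quad
  Ax = b, \; x \ge 0, \label{LP}
\end{align}
with data $A \in \mathbb{R}^{m \times n}$, $b \in \mathbb{R}^{m}$ and
$c \in \mathbb{R}^{n}$. Primal-dual path-following methods
\cite{KMY1989,MTY1993,Wright1997} solve it by damped Newton steps. Luo and
Yao \cite{LY2022} control the damping by a time step $\Delta t_{k}$, which is
doubled, kept or halved according to a trust-region ratio. Their main result
(Theorem 3.1, \cite{LY2022}) states that the duality measure $\mu_{k}$ tends
to zero if the initial point is strictly feasible and the iterates lie in a
one-sided neighborhood of the central path.

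Their proof is by contradiction and is prepared by four lemmas. Supposing
that $\mu_{k}$ stays away from zero, it bounds the iterates from above and
below, then the Newton directions through the singular values of $A$, and
then the time steps. Luo, Zhang and Xiao \cite{LZX2022} analyze a related
method for monotone complementarity problems, with a different ratio and an
infeasible start. They use scaled directions in place of singular values, but
they also go through four lemmas and a contradiction, and they extract a
subsequence of accepted steps. The classical long-step theorem (Theorem 5.11,
\cite{Wright1997}) does not cover the method of \cite{LY2022}, since it has
no ratio test and keeps the centering parameter away from zero.

However, a direct proof needs only two facts. Firstly, a time step below an
explicit threshold is never halved. This follows from the classical estimate
of the scaled Newton direction, which settles the positivity test and the
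ratio test together. Secondly, the product $(2+\Delta t_{k})\mu_{k}$
decreases by at least $\Delta t_{k}\mu_{k}/2$ at every iteration, so that
accepted and rejected steps do not have to be counted. To our knowledge, the
second fact is new. Remark \ref{CREDIT} gives the sources of the other
ingredients.

We recall the method in section 2, prove the theorem in section 3, and
conclude in section 4. We write $\|\cdot\|$ for the Euclidean norm, $e$ for
the vector of ones, and $X$, $S$, $\Delta X$, \ldots\ for the diagonal
matrices formed from $x$, $s$, $\Delta x$, \ldots.

\section{The path-following method and the trust-region updating strategy}

\subsection{The primal-dual path-following method}

As in \cite{LY2022}, the matrix $A$ has full row rank, which the QR
preprocessing of that method guarantees. For $z = (x, y, s)$, let
\begin{align*}
  F_{\tau}(z) = \begin{bmatrix} Ax - b \\ A^{T}y + s - c \\ Xs - \tau e
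  \end{bmatrix}, \qquad
  \mathbb{F}^{0} = \{z \mid Ax = b, \; A^{T}y + s = c, \; (x, s) > 0\},
\end{align*}
and let $J(z)$ be the Jacobian matrix of $F_{\tau}$. At a strictly feasible
point $z_{k} \in \mathbb{F}^{0}$, the method sets
\begin{align*}
  \mu_{k} = x_{k}^{T}s_{k}/n, \qquad \sigma_{k} = \min\{0.05, \, \mu_{k}\},
  \qquad r_{k} = X_{k}s_{k} - \sigma_{k}\mu_{k}e.
\end{align*}
(The definition of $\mu_{k}$ in \cite{LY2022} also contains the feasibility
residuals, which vanish here.) The Newton equation
$J(z_{k})\Delta z_{k} = -F_{\sigma_{k}\mu_{k}}(z_{k})$ reads
\begin{align}
  A\Delta x_{k} = 0, \qquad A^{T}\Delta y_{k} + \Delta s_{k} = 0, \qquad
  S_{k}\Delta x_{k} + X_{k}\Delta s_{k} = -r_{k}, \label{NEWTON}
\end{align}
and the trial point is
\begin{align}
  \hat{z}_{k} = z_{k} + \alpha_{k}\Delta z_{k}, \qquad
  \alpha_{k} = \frac{\Delta t_{k}}{1+\Delta t_{k}}. \label{TRIAL}
\end{align}

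\subsection{The trust-region updating strategy}

The trial point is judged by the ratio
\begin{align}
  \rho_{k} = \frac{\|F_{\sigma_{k}\mu_{k}}(z_{k})\|
  - \|F_{\sigma_{k}\mu_{k}}(\hat{z}_{k})\|}
  {\|F_{\sigma_{k}\mu_{k}}(z_{k})\|
  - \|F_{\sigma_{k}\mu_{k}}(z_{k}) + J(z_{k})(\hat{z}_{k} - z_{k})\|}.
  \label{RHO}
\end{align}
Starting from $\Delta t_{0} = 0.9$, the time step and the iterate are updated
by
\begin{align}
  \Delta t_{k+1} & = \begin{cases}
    2\Delta t_{k}, & \text{if } (\hat{x}_{k}, \hat{s}_{k}) > 0
      \text{ and } |1-\rho_{k}| \le 1/4, \\
    \Delta t_{k}, & \text{if } (\hat{x}_{k}, \hat{s}_{k}) > 0
      \text{ and } 1/4 < |1-\rho_{k}| \le 3/4, \\
    \Delta t_{k}/2, & \text{otherwise},
  \end{cases} \label{TIME} \\
  z_{k+1} & = \begin{cases}
    \hat{z}_{k}, & \text{if } (\hat{x}_{k}, \hat{s}_{k}) > 0
      \text{ and } \rho_{k} \ge 10^{-6} \quad \text{(acceptance)}, \\
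    z_{k}, & \text{otherwise} \quad \text{(rejection)}.
  \end{cases} \label{ACCEPT}
\end{align}
This is Algorithm 1 of \cite{LY2022} for $z_{0} \in \mathbb{F}^{0}$, with the
stopping tests omitted since we study the limit $k \to \infty$. All iterates
stay in $\mathbb{F}^{0}$, and every rejection halves the time step.

\section{Algorithm analysis}

For a constant $\gamma \in (0, 1)$, the one-sided neighborhood is
\begin{align*}
  \mathbb{N}_{-\infty}(\gamma)
  = \{z \in \mathbb{F}^{0} \mid Xs \ge \gamma (x^{T}s/n) e\}.
\end{align*}
When only one iteration is involved, we drop the index $k$ and use subscripts
for components. Let $q = \Delta X \Delta s$. Equations
\eqref{NEWTON}--\eqref{TRIAL} give
\begin{align}
  e^{T}q = -(A\Delta x)^{T}\Delta y = 0, \qquad
  \hat{X}\hat{s} - \sigma\mu e = (1-\alpha) r + \alpha^{2} q. \label{EXPAND}
\end{align}
Averaging the components and using $e^{T}r = (1-\sigma)n\mu > 0$, we obtain
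\begin{align}
  \hat{\mu} := \hat{x}^{T}\hat{s}/n = (1 - \alpha + \alpha\sigma)\mu
  = \frac{1+\sigma\Delta t}{1+\Delta t}\,\mu. \label{GAP}
\end{align}

We first show that a small time step is never halved.

\begin{lemma} \label{STEP}
Assume that $z_{k} \in \mathbb{N}_{-\infty}(\gamma)$ and
$\Delta t_{k} \le \gamma/\sqrt{n}$. Then $(\hat{x}_{k}, \hat{s}_{k}) > 0$ and
$|1-\rho_{k}| < 1/2$. In particular, $\Delta t_{k+1} \ge \Delta t_{k}$.
\end{lemma}

\begin{proof}
Let $u = X^{-1}\Delta x$ and $v = S^{-1}\Delta s$, so that
$x_{i}s_{i}(u_{i}+v_{i}) = -r_{i}$ and $x_{i}s_{i}u_{i}v_{i} = q_{i}$. From
$e^{T}q = 0$, $x_{i}s_{i} \ge \gamma\mu$ and $\sigma \le 1/2$, we have
\begin{align}
  \sum_{i=1}^{n} x_{i}s_{i}(u_{i}^{2}+v_{i}^{2})
  = \sum_{i=1}^{n} \frac{(x_{i}s_{i}-\sigma\mu)^{2}}{x_{i}s_{i}}
  \le \Big(1 - 2\sigma + \frac{\sigma^{2}}{\gamma}\Big) n\mu
  \le \frac{(1-\sigma)n\mu}{\gamma} = \frac{e^{T}r}{\gamma}. \label{KEY}
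\end{align}
Each weight $x_{i}s_{i}$ on the left is at least $\gamma\mu$, so
$|u_{i}|, |v_{i}| \le \sqrt{n}/\gamma$. Since
$\alpha < \Delta t \le \gamma/\sqrt{n}$, the vectors
$\hat{x} = X(e+\alpha u)$ and $\hat{s} = S(e+\alpha v)$ are positive.
Inequality \eqref{KEY} also gives
\begin{align}
  \|q\| \le \sum_{i=1}^{n} x_{i}s_{i}|u_{i}v_{i}|
  \le \frac{e^{T}r}{2\gamma} \le \frac{\sqrt{n}}{2\gamma}\|r\|.
  \label{QBOUND}
\end{align}
The denominator in \eqref{RHO} equals $\alpha\|r\| > 0$. Therefore, by
\eqref{EXPAND} and the triangle inequality,
\[
  |1-\rho| = \frac{\big|\,\|(1-\alpha)r + \alpha^{2}q\|
  - (1-\alpha)\|r\|\,\big|}{\alpha\|r\|}
  \le \frac{\alpha\|q\|}{\|r\|} < \frac{1}{2}. \qedhere
\]
\end{proof}

Now we prove the theorem of Luo and Yao, together with a rate.

\begin{theorem} \label{MAIN}
Assume that $z_{0}$ is strictly feasible and that the iterates $z_{k}$ of the
method \eqref{NEWTON}--\eqref{ACCEPT} lie in $\mathbb{N}_{-\infty}(\gamma)$.
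Then
\begin{align}
  \mu_{k} \le 1.45 \Big(1 - \frac{\gamma}{10\sqrt{n}}\Big)^{k} \mu_{0},
  \qquad k = 0, 1, \ldots. \label{RATE}
\end{align}
In particular, $\mu_{k} \to 0$ and $\|X_{k}s_{k}\| \le n\mu_{k} \to 0$.
\end{theorem}

\begin{proof}
Let $\Phi_{k} = (2+\Delta t_{k})\mu_{k}$. After a rejection,
$\Phi_{k+1} = (2+\Delta t_{k}/2)\mu_{k}$. After an acceptance,
$\Delta t_{k+1} \le 2\Delta t_{k}$ and \eqref{GAP} give
$\Phi_{k+1} \le 2(1+\Delta t_{k})\hat{\mu}_{k}
= (2+2\sigma_{k}\Delta t_{k})\mu_{k}$. Since $\sigma_{k} \le 1/4$, in both
cases we have
\begin{align}
  \Phi_{k+1} \le \Phi_{k} - \frac{1}{2}\Delta t_{k}\mu_{k}
  = \Big(1 - \frac{\Delta t_{k}}{4+2\Delta t_{k}}\Big)\Phi_{k}.
  \label{DESCENT}
\end{align}
Let $\delta = \gamma/(2\sqrt{n})$, so that $\delta < 1/2 < \Delta t_{0}$. By
Lemma \ref{STEP}, only time steps larger than $2\delta$ are halved, and hence
$\Delta t_{k} \ge \delta$ for all $k$. Thus, the last factor in parentheses
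is at most $1 - \delta/(4+2\delta) \le 1 - \delta/5$. Since
$2\mu_{k} \le \Phi_{k}$ and $\Phi_{0} = 2.9\mu_{0}$, we obtain \eqref{RATE}.
\end{proof}

\begin{remark} \label{CREDIT}
Identities \eqref{EXPAND}--\eqref{GAP} and the scaled estimate \eqref{KEY}
belong to the classical analysis of wide neighborhoods
\cite{KMY1989,MTY1993}; see Lemma 5.10 of \cite{Wright1997}. A version of
\eqref{KEY} is also used in Lemma 3.3 of \cite{LZX2022}. The bound
$|1-\rho| \le \alpha\|q\|/\|r\|$ appears in the proof of Lemma 3.4 of
\cite{LY2022}. Passing from a threshold to a lower bound on the step is
standard for trust-region methods \cite{CGT2000}. Potentials that add a term
in the trust-region radius to the objective value are known as well
\cite{CMS2018}. What we add is the product $\Phi_{k}$, in which the doubling
of the time step cancels the denominator of \eqref{GAP}, and the comparison
\eqref{QBOUND} of $\|q\|$ with $\|r\|$, which makes the threshold independent
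of $\mu_{k}$.
\end{remark}

\begin{remark} \label{ENFORCE}
Theorem \ref{MAIN}, like the original theorem, assumes that the iterates lie
in the neighborhood. The text of \cite{LY2022} also describes this condition
as a requirement on the choice of $\Delta t_{k}$, and our argument covers the
method that enforces it. Let $z_{0} \in \mathbb{N}_{-\infty}(\gamma)$, and
replace the test $(\hat{x}_{k}, \hat{s}_{k}) > 0$ in
\eqref{TIME}--\eqref{ACCEPT} by
$\hat{z}_{k} \in \mathbb{N}_{-\infty}(\gamma)$. Put
$\theta_{k} = 2\gamma(1-\gamma)\sigma_{k}/n \le \gamma/\sqrt{n}$. By
\eqref{QBOUND}, $|q_{i}| \le n\mu/(2\gamma)$. Hence, for
$\Delta t_{k} \le \theta_{k}$, equations \eqref{EXPAND}--\eqref{GAP} give
\[
  \hat{x}_{i}\hat{s}_{i} - \gamma\hat{\mu}
  = (1-\alpha)(x_{i}s_{i} - \gamma\mu) + \alpha(1-\gamma)\sigma\mu
  + \alpha^{2}q_{i} \ge 0.
\]
Together with Lemma \ref{STEP}, this shows that such a time step is not
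halved. Since $\theta_{k}$ is nonincreasing by \eqref{GAP}, induction gives
$\Delta t_{k} \ge \theta_{k}/2$. Inequality \eqref{DESCENT} holds unchanged,
and summing it yields $\sum_{k}\sigma_{k}\mu_{k} < \infty$. As
$\sigma_{k}\mu_{k} = \min\{0.05\mu_{k}, \mu_{k}^{2}\}$, we again obtain
$\mu_{k} \to 0$.
\end{remark}

\section{Conclusions}

For the method of Luo and Yao, global convergence follows from the estimate
\eqref{KEY} and the descent inequality \eqref{DESCENT}. The same two
inequalities show that $\mu_{k} \le \epsilon$ as soon as
$k \ge (10\sqrt{n}/\gamma)\ln(1.45\mu_{0}/\epsilon)$, where $k$ also counts
the rejected steps. This bound rests on the proximity hypothesis of the
theorem, so it is not an improvement on the complexity of long-step methods,
which enforce proximity themselves. We have not determined whether the
unmodified method always converges without that hypothesis.

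\end{document}
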